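\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,times}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Competition-based control of the false discovery proportion\\ at every cutoff of the stepdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo et al.\ introduced FDP-SD, a stepdown procedure for knockoffs and target-decoy competition whose list of discoveries has a false discovery proportion (FDP) of at most $\alpha$ with probability at least $1-\gamma$. Their theorem concerns only the complete list. Guarantees for the top part of a list have so far come from simultaneous bounds, which pay for the multiplicity of cutoffs.
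We prove that FDP-SD needs no such correction: for $\gamma\le1/2$, and under the same assumption, with probability at least $1-\gamma$ the FDP is at most $\alpha$ at \emph{all} the cutoffs it passes. The result holds for a uniformly more powerful procedure, FDP-SSD, and extends to arbitrary sets of checkpoints and to a randomized version whose level is exactly $\gamma$.
We also show that no monotone procedure with this guarantee can be substantially more permissive, and that the guarantee can fail when $\gamma>1/2$ or when multiple decoys are used.
\end{abstract}

\section{Introduction}

In mass spectrometry, the reliability of a list of peptide identifications is usually assessed by target-decoy competition (TDC)~\cite{elias}. Each hypothesis receives a target score and an artificial decoy score, and the hypotheses are ranked by the larger of the two. The target wins above some cutoff are reported, while the decoy wins above it indicate how many of those are wrong. The knockoff filter~\cite{barber,candes} treats variable selection in the same way. Both methods control the false discovery rate, which is the mean of the false discovery proportion (FDP).

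A bound on the mean says little about a particular experiment. Luo et al.~\cite{luo} therefore developed FDP-SD, a competition analogue of the stepdown procedure of Guo and Romano~\cite{guo}. It starts at an index $i_0$ and moves down the ranking for as long as the number of decoy wins does not exceed a binomial critical value. With $\tau$ denoting the last index it passes and $Q_i$ the FDP at index $i$, their main theorem states that
\begin{equation}\label{eq:old}
P(Q_\tau>\alpha)\le\gamma .
\end{equation}

Often, however, only part of the list is used. A laboratory that obtains 1000 discoveries may follow up the top 200, choosing that number after looking at the results. Because the FDP is not monotone in the cutoff, \eqref{eq:old} does not protect such a choice.

The available remedy is a bound that holds at all cutoffs at once. Katsevich and Ramdas~\cite{kr} gave such a bound, and it has since been sharpened by Ebadi et al.~\cite{ebadi}, by Meah et al.~\cite{meah} and, through closed testing, by Li et al.~\cite{li}. These methods spread $\gamma$ over many cutoffs, and in the comparisons of \cite{luo,ebadi} the bands generally yield fewer discoveries than FDP-SD. More recently, Hemerik~\cite{hemerik} singled out the requirement that the FDP be at most $\alpha$ at the selected cutoff and at the stricter ones. He called it multi-resolution control, and showed that in resampling-based testing it can be had at little cost.

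Here we show that in the competition setup it costs nothing. For every $\gamma\le1/2$, with no change to FDP-SD or to its assumption, \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
P\big(Q_i>\alpha\text{ for some }i_0\le i\le\tau\big)\le\gamma .
\end{equation}
We prove this for a ``simultaneous stepdown'' procedure, FDP-SSD, which reports everything that FDP-SD reports and sometimes more. We then show that its critical values are close to the best possible for any monotone procedure with this guarantee. The main tool is a new inequality for a fair coin. The null distribution of the labels matters here in a way that it does not for \eqref{eq:old}: for the multi-decoy version of FDP-SD, which satisfies \eqref{eq:old}, the probability in \eqref{eq:new} can be arbitrarily close to 1.

\section{The model}\label{sec:model}

We use the model of \cite{luo}. Each null hypothesis $H_i$, $i=1,\dots,m$, has a score $W_i$ and a label $L_i$, which is $1$ for a target win and $-1$ for a decoy win. The hypotheses are indexed so that $W_1\ge\dots\ge W_m$, with ties ordered independently of the labels. Let $N$ be the possibly random set of true nulls.

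\begin{Assumption}\label{ass}
Given the scores, the set $N$ and the labels $\{L_i: i\notin N\}$, the labels $\{L_i:i\in N\}$ are independent and uniform on $\{-1,1\}$.
\end{Assumption}

Fixed-X and model-X knockoffs satisfy this assumption~\cite{barber,candes}. We call a value of the conditioning variables a \emph{configuration}. It suffices to bound error probabilities for each configuration separately.

Let $T_i$ and $D_i$ be the numbers of target and decoy wins among the top $i$ hypotheses. Let $Q_i$ be the fraction of true nulls among those $T_i$ target wins, with $Q_i=0$ if $T_i=0$. It is also convenient to index a list by its size. For $1\le t\le T_m$ let
\begin{itemize}
\item $V(t)$ be the number of true nulls among the top $t$ target wins, and
\item $D(t)$ be the number of decoy wins ranked above the $t$th target win.
\end{itemize}
Fix $\alpha,\gamma\in(0,1)$ and put $k(t)\coloneqq\lfloor\alpha t\rfloor+1$. Then $V(t)>\alpha t$ if and only if $V(t)\ge k(t)$.

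For integers $k,e\ge1$ let $\pi(k,e)$ be the probability that a fair coin shows $k$ heads before it shows $e$ tails:
\[
\pi(k,e)\coloneqq P\big[B(k+e-1,1/2)\ge k\big],
\]
where $B(n,p)$ is a binomial random variable. We set $\pi(k,0)\coloneqq0$. The function $\pi$ is non-increasing in $k$ and strictly increasing in $e$, with $\pi(k,1)=2^{-k}$ and $\pi(k,k)=1/2$. Hence
\[
e(k)\coloneqq\max\{e\ge0:\pi(k,e)\le\gamma\}
\]
is non-decreasing, and $e(k)\le k$ when $\gamma\le1/2$. Finally, let
\[
i_0\coloneqq\min\{t\ge1: e(k(t))\ge1\}=\max\big\{1,\big\lceil(\lceil\log_2(1/\gamma)\rceil-1)/\alpha\big\rceil\big\}.
\]

\section{Controlling the FDP simultaneously}

\subsection{FDP-SD and the band approach}\label{sec:old}

In our notation the critical values of FDP-SD are
\[
\delta_i=\max\{d\le i:\pi(k(i-d),d+1)\le\gamma\}.
\]
The probability in this definition is non-decreasing in $d$, so
\begin{equation}\label{eq:SD}
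D_i\le\delta_i\iff D_i<e(k(T_i)).
\end{equation}
FDP-SD reports the target wins among the top $\tau$ hypotheses, where $\tau$ is the largest $i\ge i_0$ such that \eqref{eq:SD} holds at all of $i_0,\dots,i$, and $\tau=0$ if there is no such $i$. The comparison of the decoy count with $e(k)$ is the test that Janson and Su~\cite{janson} use to bound the probability of $k$ or more false discoveries for one fixed $k$.

The bands of \cite{kr,ebadi} are sequences $\xi_1,\xi_2,\dots$ such that, with probability at least $1-\gamma$, a fair coin shows at most $\xi_d$ heads before its $d$th tail for all $d$. They yield the simultaneous bound $V(t)\le\xi_{D(t)+1}$, which can then be refined by interpolation~\cite{goeman}. If $\xi_{d+1}<k$, then $\pi(k,d+1)\le\gamma$, that is, $d<e(k)$. The critical values of a band are thus never more permissive than the pointwise ones.

The difference grows with the list. By the central limit theorem $k-e(k)=z\sqrt{2k}+o(\sqrt k)$, where $z$ is the $1-\gamma$ normal quantile. In contrast, the law of the iterated logarithm forces $\limsup_d(\xi_d-d)/\sqrt{d\log\log d}\ge2$.

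\subsection{FDP-SSD: simultaneous control with pointwise critical values}

We say that the size $t$ \emph{passes} if $t\le T_m$ and $D(t)<e(k(t))$. FDP-SSD reports the top $\hat t$ target wins, where
\begin{equation}\label{eq:that}
\hat t\coloneqq\max\{t\ge i_0:\text{ all the sizes }i_0,\dots,t\text{ pass}\},
\end{equation}
and $\hat t\coloneqq0$ if the size $i_0$ does not pass.

\begin{Theorem}\label{thm:main}
Let $\gamma\le1/2$. Under Assumption \ref{ass},
\begin{equation}\label{eq:main}
P\big(V(t)>\alpha t\text{ for some }i_0\le t\le\hat t\,\big)\le\gamma .
\end{equation}
Moreover, $\hat t\ge T_\tau$ for every label sequence, and FDP-SD satisfies \eqref{eq:new}.
\end{Theorem}

The proof is in Supplementary Section \ref{sec:proofmain}. The proof of \eqref{eq:old} in \cite{luo} finds a single index, determined by the configuration, that must be passed whenever the final list is in error. It uses the fact that $D_\tau=\delta_\tau$ when the procedure stops before $m$. At an intermediate cutoff $D_i$ can lie well below $\delta_i$, and errors can occur at many nearly independent cutoffs. What keeps their total probability below $\gamma$ is that each opportunity for an error is also an opportunity to stop. Lemma \ref{lem:coin} quantifies this.

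By Theorem \ref{thm:main}, the user may shorten the list to any size $t\ge i_0$ by any data-dependent rule. Summation by parts shows that, on the same event, the weighted FDP is at most $\alpha$ for all non-negative weights that are constant on the top $i_0$ discoveries and non-increasing thereafter.

The lower limit $i_0$ cannot be reduced by any non-randomized procedure. Suppose that such a procedure vouches for a size $1\le t<i_0$ on some label sequence. Let $k(t)$ of the top $t$ target wins be the only true nulls. The sequence then occurs with probability $2^{-k(t)}>\gamma$, and on it $V(t)>\alpha t$.

As in \cite{luo}, randomization removes the conservativeness that is due to discreteness. Let $U_0,U_1,\dots$ be independent uniform variables on $(0,1)$, independent of the data. Call the pair $(k,d)$ \emph{accepted} if
\begin{equation}\label{eq:accept}
(1-U_d)\,\pi(k,d)+U_d\,\pi(k,d+1)\le\gamma .
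\end{equation}
The randomized FDP-SSD defines $\hat t_r$ as in \eqref{eq:that}, except that a size $t\le T_m$ passes if $(k(t),D(t))$ is accepted. Clearly $\hat t_r\ge\hat t$.

\begin{Theorem}\label{thm:rand}
Let $\gamma\le1/2$. Under Assumption \ref{ass}, \eqref{eq:main} holds with $\hat t_r$ in place of $\hat t$. For every $\alpha$ and every such $\gamma$ there is a configuration for which it holds with equality.
\end{Theorem}

The proof is in Supplementary Section \ref{sec:proofrand}, where we also compare this procedure with the randomized FDP-SD.

\subsection{Near-optimality of the critical values}

We next compare FDP-SSD with procedures that need not be stepdowns or bands. Fix the scores, and let a procedure report the top $S(x)$ target wins when the label sequence is $x$. Call it \emph{monotone} if $S(x')\ge S(x)$ whenever $D_i(x')\le D_i(x)$ for all $i$. In other words, removing decoy wins or moving them down the ranking does not shorten its list. FDP-SSD is monotone.

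\begin{Theorem}\label{thm:opt}
Suppose that $S$ is monotone and that \eqref{eq:main} holds for every configuration with $S$ in place of $\hat t$. Consider a label sequence $x$ and a size $i_0\le t\le S(x)$, and let $i$ be the index of the $t$th target win. Let $r\in[0,1/2)$ and an integer $s\ge0$ satisfy
\begin{equation}\label{eq:window}
D_i-D_{i-j}\le rj+s\qquad\text{for }j=0,\dots,i.
\end{equation}
Then, with $C_r\coloneqq\sum_{j\ge1}\sqrt j\,\exp\{-2j(1/2-r)^2\}$,
\[
\pi\big(k(t),D(t)+1\big)\le\gamma+\frac{s+C_r}{\sqrt{k(t)+D(t)}} .
\]
\end{Theorem}

The proof is in Supplementary Section \ref{sec:proofopt}. Condition \eqref{eq:window} says that the rate of decoy wins just above the cutoff is below the rate $1/2$ of pure noise. For fixed $r$ and $s$, any size that a monotone competitor vouches for therefore passes the test of FDP-SSD at level $\gamma+O((\alpha t)^{-1/2})$.

\section{Extension and Limitations}

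\subsection{Extending FDP-SSD to other checkpoints and tolerances}

The stepdown need not examine every size, and the tolerated number of false discoveries need not be proportional to the size. Fix sizes $t_1<\dots<t_r$ and positive integers $k_1,\dots,k_r$ such that
\begin{equation}\label{eq:env}
2^{-k_1}\le\gamma,\qquad k_1\le\dots\le k_r,\qquad 0\le t_1-k_1\le\dots\le t_r-k_r .
\end{equation}
These may depend on the scores. Checkpoint $l$ passes if $t_l\le T_m$ and $D(t_l)<e(k_l)$. Let $\hat l$ be the largest $l\ge0$ such that checkpoints $1,\dots,l$ all pass.

\begin{Theorem}\label{thm:general}
Let $\gamma\le1/2$. Under Assumption \ref{ass} and \eqref{eq:env},
\[
P\big(V(t_l)\ge k_l\text{ for some }l\le\hat l\,\big)\le\gamma .
\]
\end{Theorem}

Thus each checkpoint may be tested at the full level $\gamma$, as in classical fixed-sequence testing, even though the statements $V(t_l)<k_l$ are random. The choice $k_l=k(t_l)$ satisfies \eqref{eq:env} for any set of sizes that are at least $i_0$, because $t-k(t)=\lceil(1-\alpha)t\rceil-1$.

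One natural choice is the grid of sizes $\lceil j/\alpha\rceil\ge i_0$, $j=1,2,\dots$, at which $k(t)$ increases. Reporting the top $t_{\hat l}$ target wins then loses fewer than $1/\alpha$ discoveries relative to FDP-SSD, and it can gain arbitrarily many.

\subsection{Where simultaneous control fails}

The bound \eqref{eq:old} holds for every $\gamma\in(0,1)$. It also holds for the multi-decoy FDP-SD of \cite{luo}. When both of the competition parameters of that procedure equal $p$, the true nulls are independently target wins with probability $p$. The procedure is then the one in Section \ref{sec:old}, with $\pi$, $e(\cdot)$ and $i_0$ computed for a coin whose probability of heads is $p$. The stronger bound \eqref{eq:new} extends in neither direction.

\begin{Proposition}\label{prop:limits}
(a) With a single decoy, $\alpha=0.1$ and $\gamma=3/4$, there is a configuration for which the probability in \eqref{eq:new} exceeds $\gamma$.

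(b) If $p/(1-p)<1-2\alpha$, then for the multi-decoy FDP-SD with any $\gamma\in(0,1)$, the supremum of the probability in \eqref{eq:new} over all $m$ and all configurations is 1.
\end{Proposition}

The proof is in Supplementary Section \ref{sec:prooflimits}. Part (b) applies, for example, to two decoys with $p=1/3$ and any $\alpha<1/4$.

\section{Application to Small Examples}

Let $\alpha=0.1$ and $\gamma=0.05$. Table \ref{tab} compares FDP-SSD with the band of Katsevich and Ramdas, $\xi_d=\lfloor d\log(1/\gamma)/\log(2-\gamma)\rfloor$. Both support the statement \eqref{eq:main}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Number of decoy wins & 0 & 1 & 2 & 3\\
\hline
FDP-SSD & 40 & 60 & 80 & 90\\
Katsevich--Ramdas band & 40 & 80 & 130 & 170\\
\hline
\end{tabular}
\caption{\textbf{The smallest list size at which a given number of decoy wins is tolerated.}\label{tab}}
\end{table}

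To see that FDP-SSD strictly improves on FDP-SD, consider 59 target wins followed by one decoy win and 941 further target wins. FDP-SD stops at the decoy win and reports 59 discoveries, whereas FDP-SSD reports 1000.

Next consider 70 target wins, two decoy wins and 930 target wins. Here both procedures report 70 discoveries, whereas the stepdown on the grid $40,50,60,\dots$ reports 1000. These sequences show what is possible; on many others FDP-SSD and FDP-SD coincide.

\section{Discussion}

FDP-SD was designed to protect one list, but with a single decoy it protects every list that it passes on the way. Analyses already carried out with the non-randomized FDP-SD at $\gamma\le1/2$ acquire this guarantee without being rerun. Bands and closed testing remain useful for other purposes: they allow $\alpha$ to be chosen after seeing the data, and they give bounds beyond the point at which a stepdown stops.

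The criterion we use is Hemerik's~\cite{hemerik}, restricted to sizes of at least $i_0$. His procedure is intended for richer resampling schemes. If it is applied to the statistics $L_iW_i$, with distinct positive $W_i$ and the group of all sign changes, it rejects nothing when $\gamma<1/2$, because half of the sign changes make the top hypothesis a target win.

At $\gamma=1/2$ our coin inequality follows by exchanging heads and tails, an argument of the kind used for the median of the FDP in \cite{median}. For smaller $\gamma$ we use the exchangeability of the true null labels one step at a time, as Barber and Cand\`es~\cite{barber} do. The new ingredient is the family of linear bounds \eqref{eq:star} that is carried through the induction.

Two questions remain. We do not know whether \eqref{eq:new} holds at the usual confidence levels when true nulls favor the target, which is the case in RESET~\cite{reset}. Also, Theorem \ref{thm:opt} leaves room for small improvements, and we do not claim that FDP-SSD is admissible.

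\section{Supplementary Material}

\subsection{An inequality for a fair coin}

Let $X_n$ and $Y_n=n-X_n$ be the numbers of heads and tails in the first $n$ tosses of a fair coin.

\begin{Lemma}\label{lem:step}
If $1\le e\le k$, then
\[
\Big(1-\frac ek\Big)\pi(k+1,e)+\frac ek\,\pi(k+1,e+1)\le\pi(k,e).
\]
\end{Lemma}

\begin{proof}
Let $b=P(X_{k+e}=k)$. We have $\pi(k+1,e)=P(X_{k+e}\ge k+1)$. Considering toss $k+e+1$ and toss $k+e$, respectively, gives
\[
\pi(k+1,e+1)=\pi(k+1,e)+\frac b2,\qquad \pi(k,e)=\pi(k+1,e)+\frac{e}{k+e}\,b .
\]
The claim thus reduces to $e/(2k)\le e/(k+e)$, which holds because $e\le k$.
\end{proof}

\begin{Lemma}\label{lem:coin}
Let $\gamma\le1/2$ and $0\le n_1\le\dots\le n_r$. For each $l$ let $k_l$ and $e_l$ be positive integers with $\pi(k_l,e_l)\le\gamma$ and $n_l\le k_l+e_l-1$. Then the event
\[
\cE\coloneqq\big\{\text{for some }l,\ X_{n_l}\ge k_l\text{ and }Y_{n_j}<e_j\text{ for all }j<l\big\}
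\]
has probability at most $\gamma$.
\end{Lemma}

We first introduce some notation. For an event $\cA$ and positive integers $k,e$ with $k+e\ge n+1$, let
\begin{align}
G_n^{\cA}(k,e)&\coloneqq P(X_n\ge k)+P(X_n<k,\ Y_n<e,\ \cA)\label{eq:G1}\\
&\;=P(X_n\ge k,\ \cA^c)+P(Y_n<e,\ \cA).\label{eq:G2}
\end{align}
The two expressions agree because $X_n\ge k$ implies $Y_n<e$. For given $n$ and $1\le k\le n$, we will look for a multiplier $\mu\in[0,1]$, \emph{not depending on $e$}, such that
\begin{equation}\label{eq:star}
G_n^{\cA}(k,e)-\gamma\le\mu\,\big(\pi(k,e)-\gamma\big)
\end{equation}
for all $e$ in a range that starts at $n+1-k$.

\begin{Remark}\label{rem:boundary}
It suffices to find a multiplier that works for the values $e\ge n+2-k$ in the range. Indeed, for $b=n+1-k$ we have $G_n^{\cA}(k,b)=P(X_n\ge k)=\pi(k,b)$. If $\pi(k,b)\le\gamma$, then \eqref{eq:star} holds at $e=b$ for every $\mu\in[0,1]$. Otherwise $\pi(k,e)>\gamma$ throughout the range, so $\mu$ can be increased to 1, and then \eqref{eq:star} holds at $e=b$ as well.
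\end{Remark}

Given $X_{n+1}$, toss $n+1$ is a head with probability $X_{n+1}/(n+1)$. Hence, if $\cA$ is conditionally independent of that toss given $X_{n+1}$, then for $1\le k,e\le n$,
\begin{align}
P(X_n\ge k,\cA^c)&=\Big(1-\frac k{n+1}\Big)P(X_{n+1}\ge k,\cA^c)+\frac k{n+1}P(X_{n+1}\ge k+1,\cA^c),\label{eq:upX}\\
P(Y_n<e,\cA)&=\Big(1-\frac e{n+1}\Big)P(Y_{n+1}<e,\cA)+\frac e{n+1}P(Y_{n+1}<e+1,\cA).\label{eq:upY}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:coin}]
Call an event $\cA$ \emph{$n$-good} if
\begin{itemize}
\item it is determined by $(X_n,X_{n+1},\dots)$ and $P(\cA)\le\gamma$, and
\item for every $1\le k\le n$ there is a $\mu\in[0,1]$ such that \eqref{eq:star} holds for all $n+1-k\le e\le k$.
\end{itemize}
The empty event is $n$-good for every $n$, with $\mu=1$, because $G_n^\emptyset(k,e)=\pi(k,n+1-k)\le\pi(k,e)$.

\medskip\noindent\emph{Step 1: an $(n+1)$-good event $\cA$ is $n$-good.}
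Fix $1\le k\le n$, and let $\mu_0$ and $\mu_1$ be the multipliers of $k$ and $k+1$ at time $n+1$. Let $n+2-k\le e\le k$. By \eqref{eq:G2}, \eqref{eq:upX} and \eqref{eq:upY},
\[
G_n^{\cA}(k,e)=\Big(1-\frac k{n+1}\Big)G_{n+1}^{\cA}(k,e)
+\frac k{n+1}\Big[\Big(1-\frac ek\Big)G_{n+1}^{\cA}(k+1,e)+\frac ek\,G_{n+1}^{\cA}(k+1,e+1)\Big].
\]
This is a convex combination, and all three pairs on the right lie in the range covered at time $n+1$. Applying \eqref{eq:star} to each of them, and then Lemma \ref{lem:step}, gives
\[
G_n^{\cA}(k,e)-\gamma\le\Big[\Big(1-\frac k{n+1}\Big)\mu_0+\frac k{n+1}\mu_1\Big]\big(\pi(k,e)-\gamma\big).
\]
The factor in square brackets lies in $[0,1]$ and does not depend on $e$. Remark \ref{rem:boundary} completes the step.

\medskip\noindent\emph{Step 2: if $\cA$ is $n$-good, and the positive integers $k_*,e_*$ satisfy $\pi(k_*,e_*)\le\gamma$ and $k_*+e_*\ge n+1$, then}
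\[
\cB\coloneqq\{X_n\ge k_*\}\cup\big(\{Y_n<e_*\}\cap\cA\big)
\]
\emph{is $n$-good.}
Clearly $\cB$ is determined by $(X_n,X_{n+1},\dots)$. If $k_*>n$, then $\cB\subseteq\cA$, so $P(\cB)\le\gamma$. If $k_*\le n$, note that $e_*\le k_*$ because $\gamma\le1/2$. Then \eqref{eq:star} applies and gives $P(\cB)=G_n^{\cA}(k_*,e_*)\le\gamma$.

Now fix $1\le k\le n$. If $k\ge k_*$, then $\{X_n\ge k\}\subseteq\cB$. Hence $G_n^{\cB}(k,e)\le P(\cB)\le\gamma$, and we take $\mu=0$. If $k<k_*$, then $\cB\cap\{X_n<k\}\subseteq\cA$. Hence $G_n^{\cB}(k,e)\le G_n^{\cA}(k,e)$ by \eqref{eq:G1}, and we keep the multiplier of $\cA$.

\medskip
Finally, set $\cE_{r+1}=\emptyset$ and $\cE_l=\{X_{n_l}\ge k_l\}\cup(\{Y_{n_l}<e_l\}\cap\cE_{l+1})$. By the two steps and backward induction, $\cE_l$ is $n_l$-good for every $l\le r$. In particular $\cE=\cE_1$ has probability at most $\gamma$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proofmain}

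From here on we fix a configuration and view the true null labels, in the order of the ranking, as coin tosses. A target win is a head and a decoy win is a tail. We call a target win that is not a true null \emph{correct}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $e_l=e(k_l)\ge1$. Let $\nu_l$ be the number of true nulls ranked above the $(t_l-k_l+1)$th correct target win, with $\nu_l=|N|$ if there is no such win. Let
\[
n_l\coloneqq\min\{\nu_l,\ k_l+e_l-1\}.
\]
These numbers are determined by the configuration, and they are non-decreasing by \eqref{eq:env}. It therefore suffices to show that an error implies the event $\cE$ of Lemma \ref{lem:coin}.

Let $l\le\hat l$ be the first checkpoint with $V(t_l)\ge k_l$. The $k_l$th head is then one of the top $t_l$ target wins. At most $t_l-k_l$ correct target wins precede it, so it occurs within the first $\nu_l$ tosses. At most $D(t_l)\le e_l-1$ tails precede it, so it also occurs within the first $k_l+e_l-1$ tosses. Thus $X_{n_l}\ge k_l$.

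For $j<l$ we have $V(t_j)\le k_j-1$, so the top $t_j$ target wins include at least $t_j-k_j+1$ correct ones. The first $\nu_j$ true nulls are therefore ranked above the $t_j$th target win. Hence $Y_{n_j}\le D(t_j)<e_j$, and $\cE$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound \eqref{eq:main} is Theorem \ref{thm:general} with the sizes $i_0,i_0+1,\dots,m$ and $k_l=k(t_l)$.

The remaining claims are trivial when $\tau=0$, so suppose that $\tau\ge i_0$. For $i_0\le i\le\tau$, \eqref{eq:SD} gives $D_i<e(k(T_i))$. This excludes $T_i=0$, since then $D_i\ge1\ge e(1)$. It also excludes $1\le T_i<i_0$, since then $e(k(T_i))=0$. Thus $i_0\le T_i\le T_\tau$.

If $i_0\le t\le T_\tau$, then the $t$th target win has an index $i\in[i_0,\tau]$, so $D(t)=D_i<e(k(t))$ and $t$ passes. Hence $\hat t\ge T_\tau$. As $Q_i=V(T_i)/T_i$, the event in \eqref{eq:new} is contained in the event in \eqref{eq:main}.
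\end{proof}

\subsection{Proof of Theorem \ref{thm:rand}}\label{sec:proofrand}

Define $\rho(k)\in[0,1)$ by
\begin{equation}\label{eq:rho}
(1-\rho(k))\,\pi(k,e(k))+\rho(k)\,\pi(k,e(k)+1)=\gamma .
\end{equation}
The pair $(k,d)$ is accepted if and only if either $d<e(k)$, or $d=e(k)$ and $U_d\le\rho(k)$. By \eqref{eq:accept}, acceptance is preserved when $k$ increases or $d$ decreases. Put $k_0=k(i_0)$.

Consider the configuration made of $i_0-k_0$ correct target wins followed by $k_0+e(k_0)$ true nulls. By \eqref{eq:rho} the size $i_0$ passes with probability $\gamma$, and when it does, $V(i_0)=k_0>\alpha i_0$. This gives the case of equality.

We turn to the upper bound. If $\gamma=1/2$, then $\rho\equiv0$ and $\hat t_r=\hat t$ almost surely. We therefore assume that $\gamma<1/2$, so that $e(k)+1\le k$.

\medskip\noindent\emph{Reduction to the coin.}
Let $M=|N|$. For $1\le n\le M$ let $A_n$ be the number of correct target wins ranked above the $n$th true null. Let $\kappa_n$ be the smallest integer $v\ge k_0$ with $v>\alpha(A_n+v)$. The sequence $\kappa_n$ is non-random and non-decreasing. We claim that an error implies
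\begin{equation}\label{eq:win}
\text{for some }n\le M:\quad X_n\ge\kappa_n,\ \text{ and }(\kappa_j,Y_j)\text{ is accepted for every tail }j\le n.
\end{equation}

Let $t^*\in[i_0,\hat t_r]$ be the smallest size with $V(t^*)>\alpha t^*$, and let $n$ be the toss that gives the $k(t^*)$th head. Then $A_n+k(t^*)\le t^*$, so $k(t^*)>\alpha(A_n+k(t^*))$. Hence $X_n=k(t^*)\ge\kappa_n$.

Let toss $j<n$ be a tail. Let $t$ be the larger of $i_0$ and the rank, among the target wins, of the first target win that follows it. Then $t\le t^*$, so $(k(t),D(t))$ is accepted. As $Y_j\le D(t)$, it remains to check that $k(t)\le\kappa_j$.

This is clear if $t=i_0$. Otherwise, the minimality of $t^*$ gives $A_j=t-1-V(t-1)\ge t-1-\lfloor\alpha(t-1)\rfloor$. Put $h=\lfloor\alpha t\rfloor$. If $\lfloor\alpha(t-1)\rfloor=h$, then $A_j+h\ge t-1$ and $h\le\alpha(t-1)$. If $\lfloor\alpha(t-1)\rfloor=h-1$, then $A_j+h\ge t$. In both cases $h\le\alpha(A_j+h)$, so $\kappa_j\ge h+1=k(t)$. This proves \eqref{eq:win}.

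\medskip\noindent\emph{The induction.}
Let $\cS_j$ be the event that toss $j$ is a head or $(\kappa_j,Y_j)$ is accepted. Define
\[
\cA_M=\{X_M\ge\kappa_M\},\qquad \cA_n=\{X_n\ge\kappa_n\}\cup(\cS_{n+1}\cap\cA_{n+1})\quad(n<M).
\]
Given $Y_n=d$, the event $\cA_n$ depends only on the later tosses and on $U_{d+1},U_{d+2},\dots$. It is therefore conditionally independent of the first $n$ tosses and $U_d$.

\begin{Lemma}\label{lem:rand}
For $n\le M$ and $1\le k\le\min\{n,\kappa_n\}$ there is a $\mu\in[0,1]$ such that \eqref{eq:star} holds with $\cA=\cA_n$ for all $n+1-k\le e\le\min\{k,e(\kappa_n)+1\}$.
\end{Lemma}

\begin{proof}
For $n=M$ we have $G_M^{\cA_M}(k,e)=P(X_M\ge k)\le\pi(k,e)$, so $\mu=1$ works. Let $n<M$ and assume the lemma for $n+1$. Write
\[
\cA=\cA_{n+1},\quad \cS=\cS_{n+1},\quad k_*=\kappa_{n+1},\quad e_*=e(k_*),\quad\rho=\rho(k_*),\quad\theta=\frac{e_*}{n+1}.
\]
Fix $k$. By Remark \ref{rem:boundary} we may assume that $e\ge n+2-k$. We also have $k\le k_*$ and $e\le e_*+1$. Since $k\le\kappa_n$,
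\[
G_n^{\cA_n}(k,e)=P(X_n\ge k)+P(X_n<k,\ Y_n<e,\ \cS,\ \cA).
\]

Suppose first that $n+1-k\ge e_*$. The only possible value of $e$ is then $e=e_*+1=n+2-k$. The event in the second term forces $X_n=k-1$ and $Y_n=e_*$, so $\cS$ requires a head. Hence $G_n^{\cA_n}(k,e)\le P(X_{n+1}\ge k)=\pi(k,e)$, and $\mu=1$ works.

From now on let $n+1-k<e_*$. Then $X_n\ge k$ implies $\cS$, so
\begin{equation}\label{eq:split}
G_n^{\cA_n}(k,e)=P(X_n\ge k,\ \cA^c)+P(Y_n<e,\ \cS,\ \cA).
\end{equation}
Introduce an auxiliary random variable $E$, independent of the tosses and the $U_d$, as follows.
\begin{itemize}
\item If $e<e_*$, then $E=e+1$ with probability $e/(n+1)$, and $E=e$ otherwise.
\item If $e\ge e_*$, then with probability $1-\theta$ we set $E=e$. With probability $\theta$ we instead draw $E$ from $\{e_*,e_*+1\}$ with probabilities $1-\rho$ and $\rho$.
\end{itemize}
Given $Y_{n+1}=d$, toss $n+1$ is a tail with probability $d/(n+1)$. It follows in each case that $P(Y_n<e,\ \cS\mid Y_{n+1}=d)=P(E>d)$ for every $d$. By conditional independence,
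\begin{equation}\label{eq:E}
P(Y_n<e,\ \cS,\ \cA)=P(Y_{n+1}<E,\ \cA).
\end{equation}
Note that $n+2-k\le E\le\min\{e,e_*\}+1$ and that $P(E=e+1)\le e/(n+1)$.

\emph{Case $k<k_*$.} Let $K$ be a second auxiliary variable, equal to $k+1$ with probability $k/(n+1)$ and to $k$ otherwise. Since $e\le k$, we can couple it with $E$ so that $E=e+1$ only when $K=k+1$. By \eqref{eq:split}, \eqref{eq:upX} and \eqref{eq:E},
\[
G_n^{\cA_n}(k,e)=\E\,G_{n+1}^{\cA}(K,E),
\]
and $(K,E)$ always lies in the range covered at time $n+1$. Given $K=k$ we have $E\le e$. Given $K=k+1$, the probability that $E=e+1$ is at most $e/k$. Lemma \ref{lem:step} and the monotonicity of $\pi$ therefore give $\E[\pi(K,E)\mid K]\le\pi(k,e)$. If $\mu_K$ denotes the multiplier of $K$ at time $n+1$, then $\mu=\E\,\mu_K$ works. It does not depend on $e$.

\emph{Case $k=k_*$.} Here $\{X_n\ge k\}\subseteq\{X_{n+1}\ge k\}\subseteq\cA$. By \eqref{eq:split} and \eqref{eq:E}, $G_n^{\cA_n}(k,e)=\E\,G_{n+1}^{\cA}(k,E)$. As $e_*+1\le k\le n$, the pair $(k,E)$ lies in the range covered at time $n+1$, and $\theta<1$. We claim that
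\[
\E\,\pi(k,E)-\gamma\le(1-\theta)\big(\pi(k,e)-\gamma\big).
\]
For $e\ge e_*$ this is an equality, by \eqref{eq:rho}. For $e<e_*$ it holds because $\pi(k,e)\le\pi(k,e+1)\le\gamma$ and $P(E=e)\ge1-\theta$. Thus $\mu=(1-\theta)\mu_k$ works, where $\mu_k$ is the multiplier of $k$ at time $n+1$.
\end{proof}

\noindent\emph{Conclusion.}
If $\kappa_n>n$ for all $n\le M$, then \eqref{eq:win} is impossible. Otherwise let $n$ be the first index with $\kappa_n\le n$. By monotonicity $\kappa_n=n$.

The event \eqref{eq:win} implies $\cA_n$. It also implies that $(n,Y_n)$ is accepted. Indeed, this is automatic if $Y_n=0$, because $n\ge k_0$. Otherwise it follows from the acceptance of $(\kappa_j,Y_j)$ at the last tail $j\le n$. By conditional independence, the probability of \eqref{eq:win} is therefore at most
\begin{multline*}
(1-\rho(n))\,P\big(Y_n<e(n),\cA_n\big)+\rho(n)\,P\big(Y_n<e(n)+1,\cA_n\big)\\
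\le(1-\rho(n))\,G_n^{\cA_n}(n,e(n))+\rho(n)\,G_n^{\cA_n}(n,e(n)+1).
\end{multline*}
Lemma \ref{lem:rand} applies to both terms with the same $\mu$. By \eqref{eq:rho} the right-hand side is at most $\gamma$. \qed

\begin{Remark}
The randomized FDP-SD of \cite{luo} raises $\delta_i$ by one with probability $(\gamma-p_0)/(p_1-p_0)$, where $p_0=\pi(k(i-\delta_i),\delta_i+1)$ and $p_1=\pi(k(i-\delta_i-1),\delta_i+2)$. It keeps the raised value until $\delta_i$ changes. This can be realized by raising $\delta_i$ exactly when $U_{\delta_i+1}$ is at most that probability. The index $i$ is then passed only if
\[
(1-U_{D_i})\,\pi(k(T_i+1),D_i)+U_{D_i}\,\pi(k(T_i),D_i+1)\le\gamma,
\]
which implies that $(k(T_i+1),D_i)$ is accepted. Apply this at the index preceding each target win whose index exceeds $i_0$, and recall that $(k_0,0)$ is always accepted. It follows that whenever the randomized FDP-SD reports at least $i_0$ discoveries, the randomized FDP-SSD reports at least as many. The former can also report exactly $i_0-1$ discoveries, and in that case the latter may report none.
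\end{Remark}

\subsection{Proof of Theorem \ref{thm:opt}}\label{sec:proofopt}

Put $k=k(t)$, $d=D(t)$ and $n=k+d$, all computed from $x$. Consider the configuration whose $n$ true nulls are the $d$ decoy wins of $x$ among the top $i$ hypotheses, together with its target wins of ranks $t-k+1,\dots,t$. All other hypotheses keep their labels from $x$. Let $x'$ be the resulting random label sequence, and define
\[
\cM\coloneqq\{Y_{n-j}\le d-s-rj\text{ for all }j=0,\dots,n\}.
\]

We first show that on $\cM$ we have $D_h(x')\le D_h(x)$ for all $h$. Let $i'$ be the index of the target win of rank $t-k+1$ in $x$.
\begin{itemize}
\item If $h<i'$, then all the true nulls among the top $h$ hypotheses are decoy wins in $x$, so the inequality holds.
\item If $i'\le h=i-j\le i$, then $H_{h+1},\dots,H_i$ are all true nulls. Hence $D_h(x')=Y_{n-j}\le d-s-rj\le D_h(x)$ by \eqref{eq:window}.
\item If $h>i$, the inequality follows from the case $h=i$, because the two sequences agree after index $i$.
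\end{itemize}
By monotonicity, $S(x')\ge t$ on $\cM$. Moreover, the top $i$ hypotheses of $x'$ then contain at least $t$ target wins, of which only $t-k$ are correct. So $V(t)\ge k$ for $x'$, which is an error. We conclude that $P(\cM)\le\gamma$.

Now let $Z_u=Y_u-ru$ and $a=d-s-rn$, so that $\cM=\{\max_{0\le u\le n}Z_u\le a\}$. On $\{Z_n\le a\}\setminus\cM$, let $u=n-j$ be the last time with $Z_u>a$. Then $j\ge1$, $Z_u\in(a,a+r]$ and $Z_n-Z_u<0$.

The condition $Z_u\in(a,a+r]$ allows at most one value of $Y_u$, and each value has probability at most $(u+1)^{-1/2}$. By Hoeffding's inequality, the independent event $Z_n-Z_u<0$ has probability at most $\exp\{-2j(1/2-r)^2\}$. Since $j(n-j+1)\ge n$,
\[
P(Y_n\le d-s)=P(Z_n\le a)\le\gamma+\sum_{j=1}^n\frac{\exp\{-2j(1/2-r)^2\}}{\sqrt{n-j+1}}\le\gamma+\frac{C_r}{\sqrt n}.
\]
Finally, $\pi(k,d+1)=P(Y_n\le d)\le P(Y_n\le d-s)+s/\sqrt n$. \qed

\subsection{Proof of Proposition \ref{prop:limits}}\label{sec:prooflimits}

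(a) Here $i_0=1$. Take one true null, followed by 30 correct target wins and then 8 true nulls. If $L_1=1$, then index 1 is passed and $Q_1=1$.

If $L_1=-1$, then the first 31 indices are passed because $\pi(1,2)=3/4$. Suppose in addition that at least 4 of the last 8 hypotheses are target wins, which has probability $163/256$. For $i\ge31$ we then have $D_i\le5$ and $k(T_i)\ge4$. As $\pi(4,6)=382/512<3/4$, all indices are passed, and $Q_{39}\ge4/34>0.1$. The error probability is thus at least $1/2+163/512>3/4$.

\medskip
(b) In this part the coin shows heads with probability $p$. Put $q=1-p$, $\beta=p/q$ and $C=(q\gamma)^{-1/2}$. The number of tails before the $k$th head has mean $k/\beta$ and variance $kq/p^2$. By Chebyshev's inequality, \eqref{eq:SD} therefore holds at $i$ whenever
\begin{equation}\label{eq:cheb}
\alpha T_i-\beta D_i\ge C\sqrt{k(T_i)} .
\end{equation}
It also holds if $i\ge i_0$ and $D_i=0$, or if it holds at $i-1$ and $L_i=1$.

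Fix $w>C+1$ and an integer $J$, and let $M$ be a large integer. For $j=1,\dots,J$ set
\[
n_j=M^j,\qquad a_j=\big\lceil\big((1-\alpha)pn_j+w\sqrt{n_j}\big)/\alpha\big\rceil .
\]
We build the configuration in $J$ stages. Stage $j$ first adds correct target wins until there are $a_j$ of them in total, and then adds true nulls until there are $n_j$ of them in total. As $M\to\infty$, the variables $Z_j=(X_{n_j}-pn_j)/\sqrt{n_j}$ converge jointly to independent $N(0,pq)$ variables.

At the end of stage $j$ the FDP exceeds $\alpha$ if and only if $(1-\alpha)X_{n_j}>\alpha a_j$. This holds if
\[
Z_j>z_+\coloneqq\frac{w+1}{1-\alpha}.
\]
At the $n$th true null, when it belongs to stage $j$, the left-hand side of \eqref{eq:cheb} equals
\[
\alpha a_j-(1-\alpha)pn+(\alpha+\beta)(X_n-pn).
\]
At $n=n_j$ this is at least $\sqrt{n_j}\,(w+(\alpha+\beta)Z_j)$. Read backwards from $n_j$, it is a random walk with positive drift $(1-\alpha)p$. The all-time minimum of such a walk is almost surely finite. So, with probability tending to 1, it never falls more than $\sqrt{n_j}$ below its value at $n_j$. In addition, for large $M$ we have $k(T_i)\le n_j$ throughout stage $j$. Outside an event of vanishing probability, \eqref{eq:cheb} thus holds at all the true nulls of stage $j$ provided that
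\[
Z_j\ge-z_-,\qquad z_-\coloneqq\frac{w-C-1}{\alpha+\beta}.
\]

Let $u=P(N(0,pq)>z_+)$ and $v=P(N(0,pq)<-z_-)$. Outside an event of vanishing probability, the event in \eqref{eq:new} occurs if the first $Z_j$ to leave $[-z_-,z_+]$ does so upwards. The lower limit of its probability as $M\to\infty$ is therefore at least
\[
\frac{u}{u+v}\,\big(1-(1-u-v)^J\big).
\]
By assumption $\alpha+\beta<1-\alpha$, so $v/u\to0$ as $w\to\infty$. Letting first $J\to\infty$ and then $w\to\infty$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{barber} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43:2055--2085, 2015.

\bibitem{candes} E.~J. Cand\`es, Y.~Fan, L.~Janson, and J.~Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B}, 80:551--577, 2018.

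\bibitem{ebadi} A.~Ebadi, D.~Luo, J.~Freestone, W.~S. Noble, and U.~Keich. Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837, 2023.

\bibitem{elias} J.~E. Elias and S.~P. Gygi. Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. \emph{Nature Methods}, 4:207--214, 2007.

\bibitem{reset} J.~Freestone, W.~S. Noble, and U.~Keich. A semi-supervised framework for diverse multiple hypothesis testing scenarios. arXiv:2411.15771, 2024.

\bibitem{goeman} J.~J. Goeman, J.~Hemerik, and A.~Solari. Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Annals of Statistics}, 49:1218--1238, 2021.

\bibitem{guo} W.~Guo and J.~P. Romano. A generalized Sidak-Holm procedure and control of generalized error rates under independence. \emph{Statistical Applications in Genetics and Molecular Biology}, 6, 2007.

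\bibitem{hemerik} J.~Hemerik. Resampling-based multi-resolution false discovery exceedance control. arXiv:2509.02376, 2025.

\bibitem{median} J.~Hemerik, A.~Solari, and J.~J. Goeman. Flexible control of the median of the false discovery proportion. arXiv:2208.11570, 2022.

\bibitem{janson} L.~Janson and W.~Su. Familywise error rate control via knockoffs. \emph{Electronic Journal of Statistics}, 10:960--975, 2016.

\bibitem{kr} E.~Katsevich and A.~Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Annals of Statistics}, 48:3465--3487, 2020.

\bibitem{li} J.~Li, M.~H. Maathuis, and J.~J. Goeman. Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{Journal of the Royal Statistical Society B}, 86, 2024.

\bibitem{luo} D.~Luo, A.~Ebadi, K.~Emery, Y.~He, W.~S. Noble, and U.~Keich. Competition-based control of the false discovery proportion. \emph{Biometrics}, 79, 2023. arXiv:2011.11939.

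\bibitem{meah} I.~Meah, G.~Blanchard, and E.~Roquain. False discovery proportion envelopes with $m$-consistency. arXiv:2306.07819, 2023.

\end{thebibliography}

\end{document}
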